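# Every Circuit Can Be Orthonormalized, but Not Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared circuits are expressive probabilistic models, but normalizing them is costly. The cost disappears if the inputs of every sum unit are orthogonal. This condition is known to preserve expressiveness for circuits that follow a single tree of variable partitions. We study what it costs in general. First, we show that every smooth and decomposable circuit has an orthonormal equivalent whose size is at most quadratic in its description length. For monotonic circuits the size grows by only a constant factor. Second, we show that sharing units is necessary for this result: an Ising model has formulas of size $2^{o(n)}$, while orthogonal formulas need size $2^{\Omega(n)}$ even to approximate its distribution. Hence $\mathsf{Tree}\neq\mathsf{OTree}$, which answers a question of Aaronson from 2004. Finally, we show that the stronger form of orthogonality that gives every marginal in linear time has an exponential cost.

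## 1 Introduction

Circuits are computational graphs of sums and products that generalize matrix-product states and tree tensor networks (TNs). A circuit $c$ with complex parameters defines a *squared probabilistic circuit* (PC), namely $p(\mathbf x)=Z^{-1}|c(\mathbf x)|^2$. Squared PCs can be exponentially smaller than monotonic PCs, whose parameters are non-negative (Loconte et al. 2024). The difficulty is the partition function $Z$. The standard algorithm takes quadratic time when $c$ is structured-decomposable, and without that property the problem is #P-hard (Vergari et al. 2021).

Loconte and Vergari (2024) carried the canonical forms of TNs over to circuits. Their *orthonormal* circuits have $Z=1$ by construction and allow faster marginalization. They also proved that QR decompositions bring a structured-decomposable circuit with orthonormal input functions into this form, at polynomial cost. Loconte, Javaloy, and Vergari (2026) then isolated the underlying property, *orthogonality* of the inputs of each sum unit. It gives $Z$ in linear time even without structured-decomposability, and a stronger version gives every marginal in linear time.

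To our knowledge, the cost of orthogonality for general circuits has not been determined. The QR argument does not apply, because orthogonalizing two functions that factorize in different ways itself requires a non-orthogonal sum. There is also reason to expect an exponential cost. Orthogonality relaxes determinism, and enforcing determinism can increase the size exponentially (Bova et al. 2016; de Colnet and Mengel 2021).

For tree-shaped circuits the problem is older. Aaronson (2004) defined the class $\mathsf{Tree}$ of quantum states with polynomial-size trees of sums and tensor products, and its orthogonal subclass $\mathsf{OTree}$. He showed that states in $\mathsf{OTree}$ can be prepared efficiently, and asked whether the two classes coincide. Both lines of work lead to the same question: *how much expressiveness does orthogonality cost?*

**Contributions.** We give three unconditional answers.

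- For circuits, the cost is polynomial in the description length (Section 3).
- For trees, the cost is superpolynomial, even with approximation and latent variables (Section 4).
- If orthogonality must hold for every marginal, the cost is exponential (Section 5).

## 2 Circuits and Squared Circuits

All variables have finite domains with at least two values. For functions of the same variables we write $\langle f,g\rangle=\sum_{\mathbf x}f(\mathbf x)g(\mathbf x)^*$ and $\|f\|^2=\langle f,f\rangle$.

**Definition 1 (Circuit).** A *circuit* is a directed acyclic graph with one output. Each unit $t$ computes a function $c_t$ of a set of variables $\mathrm{sc}(t)$, its *scope*.

- An *input unit* computes a complex function of one variable.
- A *product unit* multiplies inputs with pairwise disjoint scopes (*decomposability*).
- A *sum unit* computes $\sum_i w_ic_i$, with $w_i\in\mathbb C$, from inputs with equal scopes (*smoothness*).

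The size $|c|$ is the number of edges. A *formula*, or *tree*, is a circuit in which each unit feeds at most one other unit.

All our circuits are thus smooth and decomposable. A circuit is *structured-decomposable* if its products split their scopes according to one fixed tree. It is *monotonic* if its weights and input functions are non-negative. We always assume that the output is not the zero function, so that $Z=\|c\|^2>0$.

**Definition 2 (Orthogonality; Loconte, Javaloy, and Vergari 2026).** A circuit is *orthogonal* if $\langle c_i,c_j\rangle=0$ for all distinct inputs $i,j$ of every sum unit.

In an orthogonal circuit, norms multiply at product units, and $\|c_t\|^2=\sum_i|w_i|^2\|c_i\|^2$ at sum units. We call the circuit *orthonormal* if, in addition, all input functions and all weight vectors $(w_i)_i$ have norm one. Every unit then has norm one, and $Z=1$. Any orthogonal circuit becomes orthonormal after deleting the units that compute zero and dividing every other unit by its norm.

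## 3 Orthonormalizing Any Circuit

In this section we assume that units have at most two inputs, which at most doubles the size. The cost of our construction depends on the following quantity.

**Definition 3 (Cancellation).** The *cancellation* of a sum unit $t$ with $c_t\ne0$ is
$$\kappa(t)=\frac{\sum_i|w_i|\,\|c_i\|}{\|c_t\|}\ \ge 1 .$$
We write $\kappa(c)$ for the largest cancellation in $c$, and set $\kappa(c)=1$ if there is no such unit.

Cancellation can be exponentially large, but only its logarithm enters the bound.

**Theorem 1.** *For every circuit $c$ there is an orthonormal circuit $c'$ that computes $Z^{-1/2}c$ exactly, with*
$$|c'|=O\big(|c|\,(1+\log\kappa(c))\big).$$
*In particular, $|c'|=O(|c|)$ if $c$ is monotonic. If the parameters of $c$ have rational real and imaginary parts and $c$ is described with $L$ bits, then $|c'|=O(|c|\,L)$. The construction preserves real parameters and structured-decomposability.*

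The proof is in Appendix A.1. It replaces each sum $F=a+b$ by the sub-circuit built in Algorithm 1.

We first add to $a$ and $b$ multiples of an auxiliary function, chosen to cancel their inner product. This gives an orthogonal circuit for $F+z$, where the error $z$ is orthogonal to $F$ and may be exponentially larger than $F$. We cannot subtract $z$, since that sum would not be orthogonal. Instead we keep four versions of $F+z$, with errors at successive right angles, and average neighbouring versions. A correction term makes each average an orthogonal sum. Each round at least halves $\|z\|^2$, and once $\|z\|\le\|F\|$ the error can be removed exactly.

> **Algorithm 1: OrthogonalSum$(a,b)$**
>
> **Input:** Orthogonal circuits for $a$ and $b$, with $F=a+b\ne0$, and for orthonormal functions $e_1,e_2$ that are orthogonal to $a$ and $b$. Let $J$ be the linear map with $Je_1=e_2$ and $Je_2=-e_1$. Indices $i$ are taken modulo 4.
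>
> **Output:** An orthogonal circuit for $F$.
>
> 1. If $\langle a,b\rangle=0$, return $a+b$. Otherwise set $\mu=|\langle a,b\rangle|^{1/2}$ and $\nu=-\langle a,b\rangle^*/\mu$.
> 2. Set $u_i\leftarrow(a+\mu J^ie_1)+(b+\nu J^ie_1)$ for all $i$, and $z\leftarrow(\mu+\nu)e_1$.
> 3. While $\|z\|>\|F\|$:
>    - set $\lambda\leftarrow\|F\|^2/\|z\|^2$;
>    - set $u_i\leftarrow\frac12(u_i-\lambda J^{i+1}z)+\frac12u_{i+1}$, for all $i$ simultaneously;
>    - set $z\leftarrow\frac12\big(z+(1-\lambda)Jz\big)$.
> 4. If $z=0$, return $u_0$. Otherwise set $\lambda\leftarrow(\|F\|^2/\|z\|^2-1)^{1/2}$ and return $\frac12(u_0+\lambda Jz)+\frac12(u_2-\lambda Jz)$.

Orthogonality therefore behaves very differently from determinism. The monotonic circuits that require exponentially large deterministic circuits have orthogonal equivalents of linear size.

**Can the orthonormal circuit be found efficiently?** Algorithm 1 needs the inner products of the inputs of each sum. These can be computed in polynomial time for structured-decomposable circuits. In general they are #P-hard, and so is any orthonormalization, because it reveals $Z$. Theorem 1 shows that this hardness does not translate into a loss of expressiveness.

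## 4 Are Orthogonal Trees less Expressive?

Algorithm 1 uses each $u_i$ twice per round, so it does not turn small formulas into small formulas. We now show that no construction can.

Fix a family of 3-regular expander graphs $G=(V,E)$, one for each large even $n=|V|$ (Hoory, Linial, and Wigderson 2006). Call $A\subseteq V$ *balanced* if $n/3\le|A|\le2n/3$. We only use that at least $\beta n$ edges leave every balanced set, for a constant $\beta>0$. We identify the vertices with Boolean variables $\mathbf X$ and consider the Ising model
$$\psi(\mathbf x)=\prod_{uv\in E}(1+x_ux_v),\qquad p(\mathbf x)=\psi(\mathbf x)^2/\|\psi\|^2 .$$
We compare distributions through $\mathrm{BC}(p,q)=\sum_{\mathbf x}\sqrt{p(\mathbf x)q(\mathbf x)}$, which is at least one minus their total variation distance.

**Theorem 2.**

*(i) The function $\psi$ has a formula of depth four and size at most*
$$s(n)=2^{O\left(n(\log\log n)^{5/2}/\sqrt{\log n}\right)}.$$

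*(ii) Let $c$ be an orthogonal formula over $\mathbf X\cup\mathbf H$, where $\mathbf H$ is any set of latent variables. Let $q$ be the marginal on $\mathbf X$ of its squared PC. Then $c$ has at least $\mathrm{BC}(p,q)^2\cdot2^{\Omega(n)}$ input units.*

We prove it in Appendix A.2. For (ii), an orthogonal formula is a sum of products over balanced partitions with little cancellation between them, and each such product is almost uncorrelated with $\psi$. This is the discrepancy method of Raz and Yehudayoff (2011). Part (i) shows that subexponentially many products nevertheless suffice when they may cancel. It is a formula counterpart of the TN contraction algorithms that recently refuted the Exponential Time Hypothesis (OpenAI 2026; Claude (Anthropic) 2026).

Aaronson's state trees are formulas over Boolean variables, with size measured by the number of input units. Padding gives the answer to his question.

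**Corollary 1.** *$\mathsf{Tree}\ne\mathsf{OTree}$. More precisely, there are $N$-qubit states of tree size $O(N)$ such that every state with fidelity at least $1/N$ to them has orthogonal tree size at least $N^{(\log\log N)^{1/2-o(1)}}$.*

**Can the architecture be preserved?** The algorithm of Loconte and Vergari (2024) keeps the number of layers unchanged. This is impossible for general circuits. A circuit of size $S$ and depth $D$ unfolds into a formula with at most $S^D$ input units. An orthogonal circuit for $p$ of size polynomial in $s(n)$ therefore needs depth at least $(\log n)^{1/2-o(1)}$, although depth four suffices without orthogonality.

## 5 Can Orthogonality Give Every Marginal?

Orthogonality removes the cross terms of $|c|^2$ when all variables are summed out. Other marginals call for the following property.

**Definition 4 ($\mathbf Z$-orthogonality; Loconte, Javaloy, and Vergari 2026).** Let $\mathbf Z\subseteq\mathbf X$. A circuit is *$\mathbf Z$-orthogonal* if, for every sum unit $t$ whose scope meets $\mathbf Z$, all distinct inputs $i,j$ satisfy
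$$\sum_{\mathbf z}c_i(\mathbf y,\mathbf z)\,c_j(\mathbf y,\mathbf z)^*=0\quad\text{for all }\mathbf y.$$
Here $\mathbf z$ and $\mathbf y$ are assignments to $\mathrm{sc}(t)\cap\mathbf Z$ and $\mathrm{sc}(t)\setminus\mathbf Z$, respectively.

If a circuit is $\mathbf Z$-orthogonal for every $\mathbf Z$, then every marginal of its squared PC takes linear time. This property cannot be enforced at polynomial cost. On the same graphs $G$, consider
$$f(\mathbf x)=1-\sum_{uv\in E}x_ux_v ,$$
whose square is the unique disjointness function used by Loconte et al. (2024).

**Theorem 3.** *The function $f$ has a structured-decomposable circuit of size $O(n^2)$. If a circuit $c$ satisfies $|c(\mathbf x)|^2\propto f(\mathbf x)^2$ and is $\mathbf Z$-orthogonal for every $\mathbf Z\subseteq\mathbf X$, then it has size $2^{\Omega(n)}$.*

The proof is in Appendix A.3. A set of $O(\log|c|)$ variables meets every large scope. Summing these variables out makes the upper part of the squared circuit monotonic, while the marginal remains hard for monotonic circuits.

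## 6 Related Work and Conclusion

Orthonormality costs only a polynomial factor in the description length, as long as units can be shared. It costs a superpolynomial factor for trees, and an exponential one when required for all marginals.

Theorem 1 extends the expressiveness result of Loconte and Vergari (2024) beyond structured-decomposability, by a different method. Step 2 of Algorithm 1 uses the familiar idea of making vectors orthogonal by adding components in extra dimensions, as in a Naimark dilation. The new ingredient is the exact removal of those components in logarithmically many orthogonal sums.

Aaronson (2004) proved exponential lower bounds for trees whose summands have disjoint supports. Raz and Yehudayoff (2011) proved them for orthogonal formulas. Separating $\mathsf{Tree}$ from $\mathsf{OTree}$ also requires a small unrestricted formula for a hard function. The underlying speed-up for sparse TNs is due to OpenAI (2026) and Claude (Anthropic) (2026), and we claim no improvement of their running times. We give a self-contained proof because we need a formula rather than an algorithm. It uses interpolation on the middle layers of the hypercube, as in Alman and Williams (2017).

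Unique disjointness on expanders is known to be hard for monotonic circuits without structured-decomposability (Cavalar et al. 2026; Gonçalves and Zuidberg Dos Martires 2026). Theorem 3 carries this hardness over to a class of circuits with complex weights.

Two questions remain open. The first is whether the factor $\log\kappa(c)$ in Theorem 1 can be replaced by a polynomial in $|c|$ for arbitrary complex weights. The functions computed by orthonormal circuits of a given size form a compact set, so this would imply that limits of small circuits have small circuits. The second is the true gap between trees and orthogonal trees, since ours is only slightly superpolynomial.

## A Proofs

**Notation.** A *point indicator* is a function equal to one on a single assignment and zero elsewhere. A set of edges of $G$ is *scattered* if endpoints of different edges are at distance at least four. At most 30 vertices lie within distance three of a given edge, and they touch at most 90 edges. By greedy selection, every set of edges therefore has a scattered subset of at least $1/90$ of its size.

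### A.1 Orthonormalizing Any Circuit

**Lemma 1.** *Algorithm 1 returns an orthogonal circuit for $F=a+b$. It adds $O(1+\log\kappa)$ edges, where $\kappa=(\|a\|+\|b\|)/\|F\|$.*

*Proof.* The case $\langle a,b\rangle=0$ is immediate. Otherwise put $\zeta=\mu+\nu$. We maintain the invariant that $u_i=F+J^iz$ for all $i$, and that $z$ is a real linear combination of $\zeta e_1$ and $\zeta e_2$. The invariant implies
$$\langle F,J^iz\rangle=0,\qquad\langle J^iz,J^{i+1}z\rangle=0,\qquad\|J^iz\|=\|z\|.\tag{1}$$
Each $J^iz$ is computed by one orthogonal sum of $e_1$ and $e_2$. Edges of weight zero are omitted.

**Step 2.** The inner sums are orthogonal by the choice of $e_1,e_2$. The outer sum is orthogonal because
$$\langle a+\mu J^ie_1,\ b+\nu J^ie_1\rangle=\langle a,b\rangle+\mu\nu^*=0 .$$
The invariant holds. Since $|\nu|=\mu$, we also have $\|z\|\le2\sqrt{\|a\|\|b\|}\le\kappa\|F\|$.

**Step 3.** By (1), $u_i$ is orthogonal to $J^{i+1}z$, so the inner sum is orthogonal. For the outer sum,
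$$\langle F+J^iz-\lambda J^{i+1}z,\ F+J^{i+1}z\rangle=\|F\|^2-\lambda\|z\|^2=0 .$$
The new value of $u_i$ is $F+J^iz'$ with $z'=\frac12(z+(1-\lambda)Jz)$, so the invariant is preserved. As $0<\lambda<1$,
$$\|z'\|^2=\tfrac14\big(1+(1-\lambda)^2\big)\|z\|^2\le\tfrac12\|z\|^2 .$$
There are thus at most $\lceil2\log_2\kappa\rceil$ rounds, each adding a constant number of edges.

**Step 4.** If $z=0$, then $u_0=F$. Otherwise $0<\|z\|\le\|F\|$, so $\lambda$ is real. The inner sums are orthogonal by (1). They compute $F+z''$ and $F-z''$, where $z''=z+\lambda Jz$ is orthogonal to $F$ and
$$\|z''\|^2=(1+\lambda^2)\|z\|^2=\|F\|^2 .$$
These two functions are therefore orthogonal, and their average is $F$. ∎

**Proof of Theorem 1.** Delete the units that compute zero and the units that no longer reach the output. Bypass products with a single input. We process the remaining units in topological order. For each unit $t$ we build an orthogonal circuit for $c_t$. We also build distinct point indicators on $\mathrm{sc}(t)$: two if $|\mathrm{sc}(t)|=1$, and four otherwise.

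**Case (i): units over one variable.** We use one input unit for $c_t$ and two for the indicators.

**Case (ii): product units.** We multiply the circuits already built for the two inputs. We choose two indicators from each input and form their four products.

**Case (iii): sum units over at least two variables.** We reuse the four indicators of one input. A sum with a single input is already orthogonal. Otherwise let $a$ and $b$ be the two weighted inputs. The four indicators span a four-dimensional space, which contains two orthonormal functions $e_1,e_2$ orthogonal to $a$ and $b$. Each of $e_1,e_2$ is an orthogonal sum of the indicators. We then apply Lemma 1.

Each unit costs $O(1+\log\kappa(c))$ edges, and rescaling makes the result orthonormal. No new way of splitting a scope is introduced, so structured-decomposability is preserved. If $c$ is real, then $e_1,e_2$ can be chosen real, and all new weights are real.

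It remains to bound $\kappa(c)$. If $c$ is monotonic, then $\|a+b\|\ge\max(\|a\|,\|b\|)$, so $\kappa(c)\le2$.

Now suppose that the description of $c$ lists the real and imaginary parts of all weights and input values as fractions. For a unit $t$, consider the parameters $\theta$ of the sub-circuit rooted at $t$. Let $q_t$ be the product of all their denominators, and let $B_t=\prod_\theta(1+|\theta|)$. We claim that $q_tc_t(\mathbf x)$ is a Gaussian integer and that $|c_t(\mathbf x)|\le B_t$. This follows by induction:

- At an input unit it is clear.
- At a product, the two sub-circuits share no unit, because their scopes are disjoint.
- At a sum, the weights $w_i$ do not occur below the inputs. Hence $q_t$ clears all denominators, and $\sum_i|w_i|B_i\le B_t$.

A non-zero $c_t$ thus has $\|c_t\|\ge1/q_t$, and
$$\kappa(t)\le q_tB_t\,|\mathrm{dom}(\mathbf X)|^{1/2}=2^{O(L)} .\qquad∎$$

### A.2 Are Orthogonal Trees less Expressive?

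#### The lower bound

**Lemma 2.** *There is a constant $\gamma<1$ such that, for every balanced $A$ and all functions $g$ of the variables in $A$ and $h$ of those in $V\setminus A$,*
$$|\langle\psi,gh\rangle|\le\gamma^{n}\,\|\psi\|\,\|g\|\,\|h\| .$$

*Proof.* Choose a scattered set $M$ of at least $\beta n/90$ edges leaving $A$. Fix an assignment $\mathbf y$ to all vertices not covered by $M$, and denote restrictions by a subscript $\mathbf y$. View $\psi_{\mathbf y}$ as a matrix, with rows indexed by the free variables in $A$ and columns by the other free variables. It is a scalar multiple of a Kronecker product of $|M|$ matrices of the form
$$\begin{pmatrix}1&\alpha'\\ \alpha&2\alpha\alpha'\end{pmatrix},\qquad\alpha,\alpha'\in\{1,2,4\}.$$
These nine matrices are non-singular. For each of them, the ratio of the spectral norm to the Frobenius norm is therefore at most a constant $\gamma_0<1$. Both norms are multiplicative under Kronecker products, so
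$$|\langle\psi_{\mathbf y},(gh)_{\mathbf y}\rangle|\le\gamma_0^{|M|}\,\|\psi_{\mathbf y}\|\,\|(gh)_{\mathbf y}\| .$$
Summing over $\mathbf y$ and applying Cauchy–Schwarz proves the lemma with $\gamma=\gamma_0^{\beta/90}$. ∎

**Proof of Theorem 2(ii).** Assume $\|c\|=1$ and let $S$ be the number of input units. Make all products binary, which affects neither $S$ nor orthogonality.

We claim that every unit $t$ with $|\mathrm{sc}(t)\cap\mathbf X|\ge n/3$ has a decomposition
$$c_t=\sum_jg_jh_j,\qquad\sum_j\|g_j\|^2\|h_j\|^2=\|c_t\|^2 .$$
Here the scopes of $g_j$ and $h_j$ partition $\mathrm{sc}(t)$, and each set $A_j=\mathrm{sc}(g_j)\cap\mathbf X$ is balanced. The number of terms is at most the number of input units below $t$.

If $\mathrm{sc}(t)\cap\mathbf X$ is balanced, take $g_1=c_t$ and $h_1=1$. Otherwise $t$ has more than $2n/3$ variables from $\mathbf X$, and we use induction.

- If $t$ is a product, one input has more than $n/3$ of these variables. We multiply each $h_j$ in its decomposition by the other input.
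- If $t$ is a sum, we concatenate the weighted decompositions of its inputs. The norm identity follows from orthogonality. The number of terms is as claimed because the sub-formulas are disjoint.

Apply the claim to the output. Let $\bar g_j(\mathbf x_{A_j})$ be the norm of $g_j$ as a function of its latent variables, and define $\bar h_j$ in the same way. Then $\|\bar g_j\|=\|g_j\|$ and $\|\bar h_j\|=\|h_j\|$, and the triangle inequality gives $\sqrt q\le\sum_j\bar g_j\bar h_j$ pointwise. Since $\sqrt p=\psi/\|\psi\|$, Lemma 2 and Cauchy–Schwarz give
$$\mathrm{BC}(p,q)\le\gamma^n\sum_j\|g_j\|\|h_j\|\le\gamma^n\sqrt S .\qquad∎$$

#### The upper bound

For $a\in\mathbb F_2^k$, let $|a|$ be its Hamming weight. Let $\mathbf S_a$ be the real $2^k\times2^k$ matrix whose $(u,u')$ entry is one if $u'=u+a$ and zero otherwise. The next lemma says that every such translation is a combination of short translations, up to an error of low rank.

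**Lemma 3.** *Let $k\ge2$ and $\Delta=2\sqrt{k\ln k}$. For every $a\in\mathbb F_2^k$ there are real numbers $\rho_{a,z}$ such that $\mathbf S_a-\sum_{|z|\le\Delta}\rho_{a,z}\mathbf S_z$ has rank at most $2^{k+1}/k^2$.*

*Proof.* The case $a=0$ is trivial. For $y\in\{0,1\}^k$, the vector $((-1)^{y\cdot u})_u$ is an eigenvector of every $\mathbf S_z$, with eigenvalue $(-1)^{y\cdot z}$. These vectors form a basis.

Put $\ell(y)=\sum_{i:a_i=1}y_i\in\mathbb Z$. Let $P$ be a polynomial of degree at most $\Delta$ with $P(\ell)=(-1)^\ell$ for all integers $\ell$ within $\Delta/2$ of $|a|/2$. The function $P(\ell(y))$ has degree at most $\Delta$ in $y$. Its Fourier expansion therefore has the form $\sum_{|z|\le\Delta}\rho_{a,z}(-1)^{y\cdot z}$.

By Hoeffding's inequality, this function differs from $(-1)^{y\cdot a}$ on at most a fraction $2e^{-\Delta^2/(2k)}=2/k^2$ of all $y$. This bounds the fraction of non-zero eigenvalues of the difference. ∎

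**Proof of Theorem 2(i).** Let $n$ be large, $k=\lfloor\frac15\log_2n\rfloor$ and $d=2^k\le n^{1/5}$.

**Step 1: placing the graph on a hypercube.** Orient the edges of $G$ arbitrarily. We place each vertex at a point of $\mathbb F_2^k$ so that:

- each point receives at most $2n/d$ vertices;
- for each ordered pair of points, at most $3n/d^2$ edges go from the first to the second.

A uniformly random placement works. The expected counts are $n/d$ and $3n/(2d^2)$, and moving one vertex changes any count by at most three. By McDiarmid's inequality, a count exceeds its mean by $n/d^2$ with probability at most $\exp(-2n/(9d^4))$. A union bound over the $d+d^2$ counts completes the argument.

Replace each edge by two parallel *wires*. Add dummy wires until every ordered pair of points has exactly $b=\lceil6n/d^2\rceil$ wires. The total number of wires is $w=bd^2=\Theta(n)$.

**Step 2: encoding $\psi$ in an exterior algebra.** Let $\Lambda$ be the real algebra with $2w$ anticommuting generators $\xi_{u,a,r}$ and $\eta_{u,a,r}$, for $u,a\in\mathbb F_2^k$ and $r\in[b]$. Both generators are *located* at $u$. Elements of even degree commute with everything, and products of more than $2w$ generators vanish.

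The $r$-th wire from $u$ to $u+a$ is represented by $\xi_{u,a,r}\eta_{u+a,a,r}$. Put
$$Q=\sum_{u,a,r}\xi_{u,a,r}\,\eta_{u+a,a,r},\qquad\text{so that}\qquad e^Q=\prod_{u,a,r}(1+\xi_{u,a,r}\,\eta_{u+a,a,r}).$$

Consider an edge from $v$ to $v'$, with wires $\xi\eta$ and $\xi'\eta'$. We call $\xi\xi'$ a *pair owned by $v$* and $\eta'\eta$ a *pair owned by $v'$*. Note that $(\xi\eta)(\xi'\eta')=(\xi\xi')(\eta'\eta)$.

Define a linear map $\Phi$ from $\Lambda$ to functions of $\mathbf X$ as follows. A product of distinct pairs is sent to the product of the variables $x_v$ of their owners, and $\Phi(1)=1$. Every monomial that is not such a product, up to sign, is sent to zero. A term in the expansion of $e^Q$ survives exactly when it consists of both wires of each edge in some set $E'\subseteq E$. Hence
$$\Phi(e^Q)=\sum_{E'\subseteq E}\ \prod_{vv'\in E'}x_vx_{v'}=\psi .\tag{2}$$

Suppose that the points are partitioned into *cells* $C$, and that $\omega_C\in\Lambda$ involves only generators located in $C$. Then
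$$\Phi\Big(\prod_C\omega_C\Big)=\prod_C\Phi(\omega_C),\tag{3}$$
and $\Phi(\omega_C)$ depends only on the variables placed in $C$. It suffices to check this for monomials. The two generators of a pair have the same location, so $\prod_C\omega_C$ is a signed product of pairs exactly when every $\omega_C$ is. In that case the signs multiply, since pairs commute.

**Step 3: shortening the wires.** For fixed $(a,r)$, the corresponding part of $Q$ is a bilinear form with matrix $\mathbf S_a$. Lemma 3 gives
$$Q=Q_{\rm low}+\sum_{|z|\le\Delta}Q_z,\qquad Q_z=\sum_{u,a,r}\rho_{a,z}\,\xi_{u,a,r}\,\eta_{u+z,a,r}.$$
Here $Q_{\rm low}$ is a sum of at most $db\cdot2d/k^2=2w/k^2$ products of two linear forms. Each such product squares to zero, so $e^{Q_{\rm low}}$ has degree at most $4w/k^2$.

**Step 4: choosing a partition for each term.** Let $j=\lceil\log_2k\rceil$ and $m=\lfloor k/j\rfloor$. Fix disjoint sets of coordinates $I_1,\dots,I_m\subseteq[k]$, each of size $j$. Let $T(z)$ be the set of indices $i$ such that $z$ is non-zero on $I_i$. With commuting indeterminates $\tau_1,\dots,\tau_m$, write
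$$\exp\Big(\sum_{|z|\le\Delta}Q_z\prod_{i\in T(z)}\tau_i\Big)=\sum_\alpha\tau^\alpha E_\alpha ,\qquad E_\alpha\in\Lambda .\tag{4}$$
Setting all $\tau_i=1$ shows that $e^Q=e^{Q_{\rm low}}\sum_\alpha E_\alpha$.

The exponential series stops at the $w$-th power, and $|T(z)|\le\Delta$. Thus $E_\alpha\ne0$ implies that all $\alpha_i\le w$ and that $\sum_i\alpha_i\le\Delta w$. For each such $\alpha$, choose an index $i$ with $\alpha_i\le\Delta w/m$. Partition the points into $2^j$ cells according to their coordinates in $I_i$.

Substitute numbers for all indeterminates except $\tau_i$. The exponent in (4) becomes $R+\tau_iR'$, with $R$ and $R'$ quadratic. The element $R$ involves only those $Q_z$ for which $z$ vanishes on $I_i$. Therefore $R=\sum_CR_C$, where $R_C$ involves only generators located in the cell $C$. The coefficient of $\tau_i^{\alpha_i}$ is then
$$\frac{(R')^{\alpha_i}}{\alpha_i!}\prod_Ce^{R_C}.$$
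By interpolation on the grid $\{0,\dots,w\}^{m-1}$, the element $E_\alpha$ is a linear combination of at most $(w+1)^{m-1}$ such expressions.

It follows that $e^Q$ is a sum of at most $(w+1)^{2m}$ terms of the form $\omega\prod_Ce^{R_C}$, where $\omega$ has degree at most
$$D=\frac{4w}{k^2}+\frac{2\Delta w}{m}=\Theta\Big(\frac{w\,(\log k)^{3/2}}{\sqrt k}\Big).$$

**Step 5: building the formula.** Expand each $\omega$ into monomials. There are at most $\sum_{l\le D}\binom{2w}{l}\le(2ew/D)^D$ of them. Up to sign, each monomial is a product of one monomial per cell. The elements $e^{R_C}$ are even, so the factors can be grouped by cell.

By (2) and (3), $\psi$ is a linear combination of at most $(w+1)^{2m}(2ew/D)^D$ products, each with one factor per cell. A cell holds at most $2n/2^j\le2n/k$ variables. Each factor is therefore a linear combination of at most $2^{2n/k}$ point indicators, and each point indicator is a product of input units. Cells without variables contribute constants, which we absorb into the weights.

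This is a smooth and decomposable formula of depth four. The logarithm of its size is
$$O\Big(m\log w+D\log\frac wD+\frac nk\Big)=O\Big(\frac{n(\log k)^{5/2}}{\sqrt k}\Big).$$
Since $k=\Theta(\log n)$, the claim follows. ∎

**Proof of Corollary 1.** Write $s(n)=2^{Kn(\log\log n)^{5/2}/\sqrt{\log n}}$ for a suitable constant $K$. Given a large $N$, let $n$ be the largest even number with $s(n)\le N$. Then
$$n=\log N\cdot(\log\log N)^{1/2-o(1)}.$$
The state $(\psi/\|\psi\|)\otimes|0\rangle^{\otimes(N-n)}$ has tree size at most $2N$.

Let $\phi$ be any $N$-qubit state, and let $q$ be the distribution obtained by measuring its first $n$ qubits. The modulus of the inner product of the two states is at most $\mathrm{BC}(p,q)$. If their fidelity is at least $1/N$, then $\mathrm{BC}(p,q)\ge1/N$. We apply Theorem 2(ii), with the last $N-n$ qubits as latent variables. Every orthogonal tree for $\phi$ has at least $N^{-2}2^{\Omega(n)}=N^{(\log\log N)^{1/2-o(1)}}$ leaves. ∎

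### A.3 Can Orthogonality Give Every Marginal?

We use the following known bound.

**Lemma 4 (Kaibel and Weltge 2015).** *Let $\mathcal A,\mathcal B$ be families of subsets of $[l]$ such that $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then at most $2^l$ pairs $(a,b)\in\mathcal A\times\mathcal B$ are disjoint.*

**Proof of Theorem 3.** The function $f$ is a linear combination of $|E|+1$ fully factorized functions, which gives the upper bound.

For the lower bound, make all products of $c$ binary and let $S=O(|c|)$ be the number of units. Call a unit *large* if its scope has more than $2n/3$ variables. We may assume that $1+\log_2S\le\min(1,\beta)\,n/24$, since otherwise we are done.

**Step 1: choosing the variables to sum out.** We greedily build an independent set $\mathbf Z$ of $G$ that meets the scope of every large unit. While $|\mathbf Z|\le n/24$, at most $n/6$ vertices are in $\mathbf Z$ or adjacent to it. Each large scope contains more than $n/2$ of the remaining vertices. Some remaining vertex therefore lies in more than half of the large scopes not yet met, and we add it to $\mathbf Z$. The process ends with $|\mathbf Z|\le1+\log_2S$.

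**Step 2: a monotonic decomposition.** Let $m_t$ be the function obtained by summing $|c_t|^2$ over the variables in $\mathrm{sc}(t)\cap\mathbf Z$. These functions multiply at product units. At large sum units, $\mathbf Z$-orthogonality gives $m_t=\sum_i|w_i|^2m_i$.

All inputs of a large sum are large. A large product has an input that is large or has a balanced scope. Starting from the output, we expand all inputs of large sums and one such input of each large product, and we stop at balanced scopes. Collecting the terms that stop at the same unit gives
$$\sum_{\mathbf z}f(\mathbf y,\mathbf z)^2=\sum_{t:\ \mathrm{sc}(t)\text{ balanced}}m_t(\mathbf y)\,h_t(\mathbf y).\tag{5}$$
Here $m_t\ge0$ depends only on variables in $\mathrm{sc}(t)$, and $h_t\ge0$ depends only on variables outside it.

Set all neighbours of $\mathbf Z$ to zero, and let $G'$ be the graph obtained by deleting $\mathbf Z$ and its neighbours. Since $\mathbf Z$ is independent, the left side of (5) becomes $2^{|\mathbf Z|}(1-e(\mathbf y))^2$, where $e(\mathbf y)$ counts the edges of $G'$ with both endpoints set to one.

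Let $\mathcal R_t$ be the support of $m_th_t$ under this restriction. It is a Cartesian product across the partition given by $\mathrm{sc}(t)$. By (5), these at most $S$ sets cover all independent sets of $G'$, and none contains an assignment with $e(\mathbf y)=1$.

**Step 3: each $\mathcal R_t$ covers few independent sets.** At most $12|\mathbf Z|\le\beta n/2$ edges were deleted. Hence $G'$ contains a scattered set $M$ of at least $\beta n/180$ edges leaving $\mathrm{sc}(t)$. For $e\in M$, let $N_e$ consist of the endpoints of $e$ and their neighbours in $G'$. These sets have at most six vertices each. They are pairwise disjoint, and no edge joins two of them.

Let $\mathbf y$ be a uniformly random independent set of $G'$. Call $e\in M$ *free* if $\mathbf y$ vanishes on $N_e\setminus e$. Condition on the values outside $\bigcup_eN_e$. The restrictions of $\mathbf y$ to the sets $N_e$ are then independent, and each is uniform on at most 64 patterns. Three of these patterns make $e$ free. The edges are therefore free independently, each with probability at least $3/64$.

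Now condition also on the set of free edges, say $l$ of them, and on all values except those at their endpoints. The remaining values are uniform on $\{00,01,10\}^l$. Any assignment to these endpoints with exactly one pair equal to $11$ has $e(\mathbf y)=1$, so it is not in $\mathcal R_t$. By Lemma 4, the conditional probability of $\mathcal R_t$ is at most $(2/3)^l$. Averaging gives
$$\Pr[\mathbf y\in\mathcal R_t]\le\Big(1-\frac13\cdot\frac3{64}\Big)^{|M|}\le\Big(\frac{63}{64}\Big)^{\beta n/180}.$$
Since the sets $\mathcal R_t$ cover all independent sets of $G'$, we conclude that $S\ge(64/63)^{\beta n/180}$. ∎
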